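\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\usepackage{algorithmic,algorithm}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\bt}{\bm{\theta}}
\newcommand{\bvt}{\bm{\vartheta}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bp}{\bm{p}}
\newcommand{\by}{\bm{y}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Dual-domain Settlement for Exact Byzantine-resilient Decentralized Resource Allocation}
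\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether decentralized resource allocation can be solved without an error floor under Byzantine attacks. Existing defenses filter messages, restrict the number of attackers around each honest agent, and reach only a neighborhood of the optimum. We remove both the restriction and the floor by using the dual variables as actual prices. Neighbors transfer resources by mutual consent and pay each other, but nothing enforces the payments. Any number of Byzantine agents may lie, refuse transfers and default. After $K$ iterations on a network of $J$ agents, every connected honest group of diameter $d$ has a cost, payments included, that exceeds its oracle optimum by at most $O(d\log J/K)$ per agent. Convex costs suffice. A variant keeps the allocation exactly feasible at every iteration, and an online variant has sublinear dynamic regret. We also prove that an error floor remains if either transfers or payments are removed, and that the rate $d/K$ cannot be improved, even for quadratic costs and one attacker.
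\end{abstract}

\section{INTRODUCTION}
\IEEEPARstart{I}{n} decentralized resource allocation, agents divide a limited supply by communicating with their neighbors. Wang, Ling and Tian \cite{WLT} proposed to defend this process in the dual domain: honest agents need different allocations, but should agree on one shadow price. Their benchmark is the oracle problem, which the honest agents would solve if they knew who the attackers were. This paper shows that the honest agents can do as well as the oracle, provided that the shadow prices are charged and not merely announced. A false price then becomes an offer to trade. An attacker who honors it compensates the honest agents, and one who does not loses the link.

\noindent\textbf{Decentralized Resource Allocation Algorithms.}
Weighted gradient methods keep the total supply fixed by moving resources between neighbors \cite{XB}. Dual methods instead seek agreement on a multiplier. The alternating direction method of multipliers (ADMM) maintains both a price and a flow on each link \cite{CHW,KCLB}, and has an ergodic rate of $O(1/K)$ \cite{HY}. Bilateral quantities and prices are also the basis of peer-to-peer electricity markets \cite{SBP} and of negotiation in trading networks \cite{FGLT}. The convergence results in these works assume that all agents follow the rules.

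\noindent\textbf{Byzantine-resilient Algorithms.}
The algorithm of \cite{TUWA} relies on a central coordinator. BREDA \cite{WLL} is decentralized and filters in the primal domain, while \cite{WLT} applies robust aggregation to the dual variables. All three give neighborhood guarantees. The online extension \cite{WLWT} has linear regret and linear cumulative violation, which it describes as inevitable. Such floors are familiar from heterogeneous learning \cite{KHJ}. Robust gossip also has a breakdown point limited by the connectivity of the honest subgraph \cite{GDH}. In energy markets, attacks on ADMM and countermeasures are studied in \cite{PGM,DBS}. We know of no earlier algorithm that attains the oracle cost when the honest subgraph is merely connected.

\noindent\textbf{Exchange without Trust.}
Several of our ingredients come from other fields. Competitive prices give each coalition at least what it could obtain alone; this is the core property of market games \cite{SS}. It concerns an equilibrium, which Byzantine agents can prevent from being reached. Splitting an unenforced exchange into installments appears in \cite{SL}, and raising the stakes gradually in \cite{Watson}. Resnick and Sami limit the influence of a participant by the credit it has earned \cite{RS07,RS09}. Streeter and McMahan double a step size once earlier rewards can pay for it \cite{SM}. We apply these ideas to the weights of ADMM, separately on each link.

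\noindent\textbf{Our Contributions.}

\noindent\textbf{C1)} We propose a dual-domain settlement algorithm under which every connected honest group attains its oracle cost up to $O(1/K)$, against any number of Byzantine agents. Up to a logarithm and a term that can be made arbitrarily small, the constant is the price scale times the cost of transporting the oracle allocation along honest links. An attacker can move the honest allocation away from the oracle solution only by paying for the distortion.

\noindent\textbf{C2)} We give a variant that is exactly feasible throughout every attack, and an online variant with sublinear dynamic regret.

\noindent\textbf{C3)} We prove lower bounds for arbitrary protocols. Transfers and payments are both necessary. On rings, our rate is optimal up to an absolute constant. On paths, the product of the distance and the logarithm is necessary as well.

Our model gives the agents two abilities that they do not have in \cite{WLT,WLWT}, and counts payments as costs. The results therefore do not contradict the floors for message-only protocols. They identify what must be added to remove them.

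\noindent\textbf{Paper Organization:} Section \ref{s2} defines the model. Section \ref{s3} recalls ADMM and proves the error floor. Section \ref{s4} develops the algorithm, and Section \ref{s5} states its guarantees. Section \ref{s6} gives lower bounds on the rate, and Section \ref{s7} concludes. Proofs are in the appendices.

\noindent\textbf{Notation:} Norms are Euclidean. For a set $S$ of agents, $\vol(S)$ is the sum of their degrees in the whole network, and $d_S$ is the diameter of the subgraph induced by $S$. A sum $\sum_e$ counts each undirected edge of that subgraph once.

\section{PROBLEM STATEMENT}\label{s2}
The agents $\cJ=\{1,\dots,J\}$ form an undirected graph, in which agent $i$ has a nonempty neighbor set $\cN_i$. It has a convex cost $f_i$ on a closed convex set $C_i\subseteq\mathbb{R}^D$, and an initial share $\bs_i\in\mathbb{R}^D$ of the resources. For $S\subseteq\cJ$, define
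\begin{equation}\label{oracle}
F^*(S):=\min\Big\{\sum_{i\in S}f_i(\bt_i):\ \sum_{i\in S}(\bt_i-\bs_i)=\bm0,\ \bt_i\in C_i\Big\}.
\end{equation}
An unknown set $\cB$ of $B$ agents is Byzantine, and $\cH=\cJ\setminus\cB$ is honest. When all shares are equal, \eqref{oracle} with $S=\cH$ is the oracle problem of \cite{WLT}, written with sums instead of averages.

A protocol runs for a known number $K$ of synchronous iterations. Each has three steps.
\begin{enumerate}
\item \emph{Messages.} Each agent sends messages to its neighbors.
\item \emph{Transfers.} On each link, each end may request a vector of resources to import. If the two requests are opposite, the transfer takes place. Otherwise nothing moves. Both ends observe the outcome.
\item \emph{Payments.} Each agent may give a nonnegative amount of money to each neighbor. No payment is compulsory.
\end{enumerate}
Byzantine agents know all data, collude, and act arbitrarily in every step. They may have unlimited resources and money. They cannot force a transfer on an honest agent, or make it believe that a transfer or payment took place when it did not. In economic dispatch, a transfer thus means a completed, metered delivery. Honest agents are able to pay their bills. There is no coordinator and no cryptographic setup.

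Let $\bh_i$ be the holding of agent $i$, namely $\bs_i$ plus all its imports. Transfers conserve $\sum_{i\in\cJ}\bh_i$. Let $m_i$ be the money it has paid minus the money it has received. At the end it chooses $\hat\bt_i\in C_i$, and any imbalance is charged at a known price $\Lambda>0$.

\begin{definition}
The net cost of agent $i$ and the error of a group $S$ are
\begin{align}
\Phi_i&:=f_i(\hat\bt_i)+m_i+\Lambda\|\hat\bt_i-\bh_i\|,\\
\Err(S)&:=\sum_{i\in S}\Phi_i-F^*(S).
\end{align}
\end{definition}

Payments inside $S$ cancel. Thus $\Err(\cH)$ compares the oracle cost with everything the honest agents spend or lose, including resources and money taken by defaulting neighbors. We call a protocol exact if it bounds this error, under every attack, by a quantity that vanishes as $K\to\infty$.

\section{ATTACK-FREE DECENTRALIZED RESOURCE ALLOCATION}\label{s3}
\subsection{Algorithm Development}
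We start from a link-based form of ADMM \cite{CHW,KCLB}. For each neighbor $j$, agent $i$ stores a weight $w_{ij}>0$, a price $\bp_{ij}$ and a scaled flow $\by_{ij}$. Let $\mathcal O_i\subseteq\cN_i$ be the neighbors whose links are open, which for now means all of them. Put
\[
W_i=\sum_{j\in\mathcal O_i}w_{ij},\qquad
\bm a_i=\frac1{W_i}\sum_{j\in\mathcal O_i}w_{ij}(\bp_{ij}-\by_{ij}).
\]
At iteration $k$, agent $i$ computes
\begin{align}
\bt_i^k&=\arg\min_{\bt\in C_i}\Big\{f_i(\bt)+\ip{\bm a_i}{\bt}+\frac{\|\bt-\bs_i\|^2}{2W_i}\Big\},\label{primal}\\
\bl_i^k&=\bm a_i+(\bt_i^k-\bs_i)/W_i.\label{dual}
\end{align}
It sends $\bl_i^k$ to its neighbors. On receiving $\check\bl_j^k$ from $j$, it sets
\begin{equation}\label{link}
\bp_{ij}\leftarrow\frac{\bl_i^k+\check\bl_j^k}{2},\qquad
\by_{ij}\leftarrow\by_{ij}+\frac{\bl_i^k-\check\bl_j^k}{2}.
\end{equation}

\subsection{Failure without Transfers or Payments}
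At a fixed point of \eqref{link}, neighboring dual variables agree. One attacker that repeats a false value therefore dictates the price at every fixed point. Filtering can limit the damage, but no protocol can remove it without both of our additional steps.

\begin{proposition}\label{floor}
Let $J$ be even, $1\le B\le J/4$ and $\Lambda\ge3$. On the complete graph there is an instance with $D=1$, $\bs_i=0$, $C_i=[-1,1]$ and $2$-Lipschitz linear costs on which the following holds. Every protocol that makes no payments, and every protocol that makes no transfers, has $\mathbb E\Err(\cH)\ge B$ under some attack by $B$ agents. In the second case, this remains true if the imbalance charges are replaced by the smaller pooled charge $\Lambda|\sum_{i\in\cH}\hat\bt_i|$.
\end{proposition}

The proof is in Appendix \ref{ap-floor}. The pooled version covers all message-only protocols, measured by cost plus penalized constraint violation.

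\section{BYZANTINE-RESILIENT DECENTRALIZED RESOURCE ALLOCATION}\label{s4}
\subsection{Algorithm Development}
We add two rules to \eqref{primal}--\eqref{link}.

\noindent\textbf{Settlement.} After \eqref{link}, agent $i$ buys the installment $w_{ij}\by_{ij}/K$ from $j$ at the price $\bp_{ij}$. It closes the link permanently if the message of $j$ is missing or too large, if the transfer fails, or if $j$ underpays.

\noindent\textbf{Earned Weights.} Small weights limit what a defaulting neighbor can take, but slow down honest trade. We therefore start each link with a small weight and double it whenever $\|\bp_{ij}\|^2+\|\by_{ij}\|^2$ reaches a threshold. This quantity is the usual ADMM potential of the link. Under settlement it also bounds from below a profit that the honest end has already earned, whatever the other end has sent. The threshold is chosen so that this profit covers a later default at the doubled weight. On an honest link, a persistent price difference causes repeated doubling, so the weight soon becomes large enough to carry the required flow.

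Algorithm \ref{alg} states the method. Its parameter $\sigma>0$ sets the initial trading volume. We write $\overline W_i=\sum_{j\in\cN_i}w_{ij}$, where a closed link keeps its last weight. The optional safe mode uses a radius $r>0$ specified in Theorem \ref{t2}.

\begin{algorithm}[t]
\caption{Dual-domain settlement at an honest agent $i$}\label{alg}
\begin{algorithmic}
\STATE Open all links with $w_{ij}=\sigma/\Lambda$ and $\bp_{ij}=\by_{ij}=\bm0$.
\FOR{$k=1,\dots,K$}
\STATE Safe mode only: if $32\Lambda\overline W_i>(K-k)r$, then \emph{halt}, that is, close all links.
\STATE Compute \eqref{primal}--\eqref{dual}. If no link is open, set $\bt_i^k=\bs_i$ and $\bl_i^k=\bm0$ instead.
\FOR{all open links $j$ in parallel, stopping at closure}
\STATE Send $\bl_i^k$. Close if $\check\bl_j^k$ is missing or $\|\check\bl_j^k\|>12\Lambda$.
\STATE Update $\bp_{ij}$ and $\by_{ij}$ by \eqref{link}.
\STATE Request the import $w_{ij}\by_{ij}/K$. Close if it fails.
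\STATE Let $\beta=w_{ij}\ip{\bp_{ij}}{\by_{ij}}/K$. If $\beta\ge0$, pay $\beta$. Otherwise, close unless at least $-\beta$ is received.
\STATE If $\|\bp_{ij}\|^2+\|\by_{ij}\|^2\ge64\Lambda^2$, double $w_{ij}$ and reset $\bp_{ij}=\by_{ij}=\bm0$.
\ENDFOR
\ENDFOR
\STATE Output $\hat\bt_i=\frac1K\sum_k\bt_i^k$, or $\hat\bt_i=\bh_i$ in safe mode.
\end{algorithmic}
\end{algorithm}

\subsection{Advantages over Robust Aggregation}
The analysis of \cite{WLT} requires an aggregation rule with contraction constant below $1/(8\sqrt{|\cH|})$. Algorithm \ref{alg} has no such condition, and needs no estimate of the number of attackers. Almost all neighbors of an honest agent may be Byzantine, and the honest subgraph may be a path. The analysis of \cite{WLT} also uses strong convexity of the local dual functions. This cannot hold globally when $C_i$ is compact, since those functions are then Lipschitz. We need no curvature in either domain. As in \cite{WLT}, each agent broadcasts one dual vector per iteration.

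\section{CONVERGENCE ANALYSIS}\label{s5}
We use two assumptions.

\begin{assumption}\label{a1}
For every honest agent $i$, the cost $f_i$ is convex and $\Lambda$-Lipschitz on $C_i$, and $\bs_i\in C_i$.
\end{assumption}

\begin{assumption}\label{a2}
The group $S\subseteq\cH$ induces a connected subgraph, and \eqref{oracle} has a solution $\bm\Theta^*=(\bt_i^*)_{i\in S}$.
\end{assumption}

The algorithm does not know $S$. All bounds hold simultaneously for all such groups, and in particular for $S=\cH$ when the honest subgraph is connected.

A \emph{flow on $S$} is a family of vectors $\bxi_{ij}=-\bxi_{ji}$ that vanish unless $i,j\in S$ are neighbors. It \emph{delivers} $\bm\Theta^*$ if $\bt_i^*=\bs_i+\sum_j\bxi_{ij}$ for all $i\in S$. Such a flow exists because $S$ is connected. Fix any one, and put
\begin{align}
\psi(t)&:=40\,t\log_2(1+7t/\sigma),\notag\\
\varepsilon&:=\frac{\Lambda}{K}\Big[24\sigma\vol(S)+\sum_e\psi(\|\bxi_e\|)\Big].\label{eps}
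\end{align}

\subsection{Exact Resilience}
\begin{theorem}\label{t1}
Under Assumptions \ref{a1} and \ref{a2}, Algorithm \ref{alg} without safe mode has the following properties under every attack.

\noindent$a)$ $\Err(S)\le\varepsilon$. If $\|\bt_i^*-\bs_i\|\le R$ for all $i\in S$ and $\sigma=R/J$, then
\begin{equation}\label{diam}
\frac{\Err(S)}{|S|}\le\frac{\Lambda R}{K}\big(24+40\,d_S\log_2(8J^2)\big).
\end{equation}

\noindent$b)$ Suppose that \eqref{oracle} has a Lagrange multiplier $\bl^*$ with $\|\bl^*\|\le\Lambda$, and that the costs are $u_f$-strongly convex with $u_f\ge0$. Define
\[
A:=\sum_{i\in S}\big(\ip{\bl^*}{\bh_i-\bs_i}-m_i\big).
\]
Then
\[
\frac{u_f}{2}\sum_{i\in S}\|\hat\bt_i-\bt_i^*\|^2+\frac\Lambda6\sum_{i\in S}\|\hat\bt_i-\bh_i\|\le\varepsilon+A.
\]

\noindent$c)$ Under the hypotheses of $b)$, any neighbors $i,j\in S$ satisfy
\[
\Big\|\frac1K\sum_{k=1}^K(\bl_i^k-\bl_j^k)\Big\|\le\frac{40\Lambda}{K}\log_2\frac{K(\varepsilon+A)}{6\Lambda\sigma}.
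\]
\end{theorem}

The proof is in Appendix \ref{ap-main}. The bound \eqref{diam} contains neither a spectral gap nor the dimension. The Byzantine agents enter it only through $\log J$. Taking $S=\{i\}$ gives
\begin{equation}\label{ir}
\Phi_i\le f_i(\bs_i)+24\Lambda\sigma|\cN_i|/K,
\end{equation}
so even an agent surrounded by attackers loses almost nothing by taking part.

For $S=\cH$, the number $A$ is the net value handed over by the attackers, with resources valued at the oracle price. Part $b)$ says that any distortion of the allocation must be paid for. If $u_f>0$ and $A\le o(1)$, the honest allocation converges to the oracle solution itself. Some dependence on $A$ is to be expected, since an attacker may behave exactly like an honest buyer. By part $c)$, keeping the averaged dual variables apart requires an outlay exponential in $K$.

\begin{remark}
For compact $C_i$ and continuous convex $f_i$, part $a)$ needs neither the Lipschitz bound nor $\bs_i\in C_i$. Run the algorithm on $\mathbb R^D$ with the convex $\Lambda$-Lipschitz cost
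\[
\phi_i(\bt)=\min_{\bt'\in C_i}\{f_i(\bt')+\Lambda\|\bt'-\bt\|\},
\]
and output the minimizer $\bt'$ for $\bt=\frac1K\sum_k\bt_i^k$. By the triangle inequality, the net cost is at most the one computed with $\phi_i$. Also $\phi_i(\bt_i^*)\le f_i(\bt_i^*)$, and the proof of $a)$ works for any feasible comparator. Hence $a)$ covers every instance considered in \cite{WLT}.
\end{remark}

\subsection{Exact Feasibility}
Theorem \ref{t1} lets a wealthy attacker cause an imbalance if it pays for it. Safe mode excludes this.

\begin{theorem}\label{t2}
Let Assumptions \ref{a1} and \ref{a2} hold, and let each honest $C_i$ contain the ball of radius $r$ around $\bs_i$. In safe mode, under every attack:

\noindent$a)$ every honest agent has $\bh_i\in C_i$ after every iteration, and its output has zero imbalance;

\noindent$b)$ if $V:=\sum_{i\in S}f_i(\bs_i)-F^*(S)\le\Lambda r/6$, then
\[
\sum_{i\in S}\big(f_i(\bh_i)+m_i\big)\le F^*(S)+\varepsilon+V/K.
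\]
\end{theorem}

The proof is in Appendix \ref{ap-safe}. Since no imbalance is charged, $\Lambda$ is now only a parameter of the algorithm. For $G$-Lipschitz costs on sets of diameter at most $R$, the choice $\Lambda=6JGR/r$ works for all groups at once. The rate remains $O(1/K)$, with a larger dependence on $J$.

\subsection{Online Resource Allocation}
Suppose now that agent $i$ uses $\bt_i^k$ in period $k$, and only afterwards learns a convex cost $f_i^k$ and a share $\bs_i^k\in C_i$. Let $C_i$ have diameter at most $R$. Let $f_i^k$ be $G$-Lipschitz, with a subgradient $\bm g_i^k$ at $\bt_i^k$ of norm at most $G$. Choose $\bt_i^0=\bs_i^0\in C_i$ and $\bm g_i^0=\bm0$.

Run Algorithm \ref{alg} without safe mode and without dividing transfers and payments by $K$. In period $k$, use the share $\bs_i^{k-1}$ and the cost
\begin{equation}\label{surrogate}
\ip{\bm g_i^{k-1}}{\bt}+\|\bt-\bt_i^{k-1}\|^2/(2\alpha).
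\end{equation}
Let $\bt_i^{*k}$ solve the oracle problem of period $k$. The cumulative violation $\bm v_i$ is $\sum_{k=1}^K(\bs_i^k-\bt_i^k)$ plus all imports of $i$.

\begin{theorem}\label{t3}
Let the honest subgraph be connected, and let $P\in[1,K]$ satisfy
\[
\sum_{k=2}^K\sum_{i\in\cH}\big(\|\bt_i^{*k}-\bt_i^{*,k-1}\|+\|\bs_i^k-\bs_i^{k-1}\|\big)\le P.
\]
Take $\alpha=\sqrt{P/K}$, $\Lambda=G+R/\alpha$ and $\sigma=R$. Under every attack,
\[
\sum_{i\in\cH}\Big[\sum_{k=1}^K\big(f_i^k(\bt_i^k)-f_i^k(\bt_i^{*k})\big)+m_i+\Lambda\|\bm v_i\|\Big]\le c\sqrt{KP},
\]
where $c$ depends only on $J$, $G$ and $R$. If the net payments from the attackers are at most $O(K)$, then also $\sum_{i\in\cH}\|\bm v_i\|=O(\sqrt{KP})$.
\end{theorem}

The proof is in Appendix \ref{ap-online}. With trades carried out and counted, the linear bounds of \cite{WLWT} thus give way to sublinear ones whenever $P=o(K)$.

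\section{LOWER BOUNDS}\label{s6}
The next two results hold for all protocols in the model of Section \ref{s2}. Agents may know the graph and their positions, use randomness, and send messages of any length. In both cases $D=1$, $\bs_i=0$, $C_i=[-1,1]$ and $\Lambda\ge3$.

\subsection{Case 1: A Ring with One Attacker}
\begin{theorem}\label{t4}
Consider a ring of $J=2b+1\ge3$ agents. For every protocol, there are costs $f_i(\theta)=\frac12(\theta\pm2)^2$ and an attack by one agent such that
\[
\mathbb E\Err(\cH)\ge\frac{b^2}{3K+2J}.
\]
\end{theorem}

The proof is in Appendix \ref{ap-ring}. In its instances, the honest path consists of $b$ sellers and $b$ buyers in two blocks. The optimal flow has $\sum_e|\xi_e|=b^2$ and $|\xi_e|\le b$. With $\Lambda=3$ and $\sigma=b$, Theorem \ref{t1} gives $\Err(\cH)\le648b^2/K$. The two bounds agree up to an absolute constant for $K\ge J$, and the error per agent is $\Theta(d_{\cH}/K)$. Without an attacker, flooding the costs would solve the problem in finitely many iterations. One attacker rules out every rate faster than $1/K$, although the costs have condition number one.

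\subsection{Case 2: A Path of Intermediaries}
Decreasing $\sigma$ improves the individual guarantee \eqref{ir} but increases the logarithm in \eqref{eps}. This trade-off cannot be avoided.

\begin{theorem}\label{t5}
Consider the path $0,1,\dots,d+1$ with $d\ge1$. Let $f_0(\theta)=\theta$, $f_{d+1}(\theta)=-\theta$, and $f_i(\theta)=3|\theta|$ otherwise. Suppose that a protocol guarantees $\mathbb E\Phi_i\le\delta$ to every honest agent under every attack, where $\delta>0$. Then, in the attack-free run,
\[
\mathbb E\Err(\cJ)\ge2-3d\delta\,e^{K/d}.
\]
\end{theorem}

The proof is in Appendix \ref{ap-path}. The total gain from trade here is $2$, so realizing half of it takes at least $d\ln(1/(3d\delta))$ iterations. With $\Lambda=3$ and $\sigma=K\delta/144$, Algorithm \ref{alg} meets the hypothesis and has error at most
\[
(d+1)\Big[\delta+\frac{120}{K}\log_2\Big(1+\frac{1008}{K\delta}\Big)\Big].
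\]
For $d\delta\le1/10$, the optimal number of iterations is therefore $\Theta(d\log(1/(d\delta)))$.

\section{CONCLUSIONS AND FUTURE WORK}\label{s7}
When neighbors trade at their dual variables, connectedness is enough for the honest agents to attain their oracle cost against any number of attackers. Payments need not be enforced, because the profit already earned on a link covers the exposure on that link. Neither transfers nor payments can be dropped, and the rate $1/K$ is optimal.

Two questions remain. We have not shown that the dependence on $J$ in safe mode is optimal. We also assume that each transfer is observed by both ends of its link. It would be useful to know what can be achieved in a pooled system that meters only the net injection of each agent.

\appendices
\section{Proof of Theorem \ref{t1}}\label{ap-main}
Fix an honest agent $i$. Let $\bx_{ij}^k/K$ and $\mu_{ij}^k/K$ be its actual import from $j$ and its actual net payment to $j$ at iteration $k$. Define the planned import
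\[
\bz_{ij}^k:=w_{ij}(\bl_i^k-\bp_{ij}+\by_{ij}),
\]
using the link state that enters \eqref{primal}. Set $\bz_{ij}^k=\bm0$ if the link is closed at that point. By \eqref{dual},
\begin{equation}\label{balance}
\bt_i^k-\bs_i=\sum_j\bz_{ij}^k.
\end{equation}
Put $\bnu_{ij}^k=\sum_{l\le k}(\bx_{ij}^l-\bz_{ij}^l)$ and $\bnu_i^k=\sum_j\bnu_{ij}^k$. The holding after iteration $k$ is then
\begin{equation}\label{holding}
\bh_i^k=\frac1K\Big[\sum_{l\le k}\bt_i^l+(K-k)\bs_i+\bnu_i^k\Big].
\end{equation}
The optimality condition of \eqref{primal} gives
\begin{equation}\label{opt}
f_i(\bt_i^k)-f_i(\bvt)\le\ip{\bl_i^k}{\bvt-\bt_i^k},\qquad\bvt\in C_i.
\end{equation}
If $i$ has no open link, \eqref{opt} still holds for $\bvt=\bs_i$, which is the only comparator we use in that case. Unless stated otherwise, $w_{ij}$ and $\overline W_i$ denote final values.

\subsection{Part $a$ of Theorem \ref{t1}}
By convexity and \eqref{holding},
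\begin{equation}\label{jensen}
K\Phi_i\le\sum_kf_i(\bt_i^k)+Km_i+\Lambda\|\bnu_i^K\|.
\end{equation}
By Lemma \ref{l1}, links inside $S$ stay open. Apply \eqref{opt} with $\bvt=\bt_i^*$, and then Lemma \ref{l3} with $T=K$ and the constant flow $\bxi$. This yields
\begin{equation}\label{master}
\Err(S)+\frac{6\Lambda^2}{K}\sum_{i\in S}\overline W_i\le\varepsilon,
\end{equation}
and in particular $\Err(S)\le\varepsilon$.

For \eqref{diam}, fix a root in $S$ and send $\bt_i^*-\bs_i$ from the root to each $i$ along a shortest path in $S$. These vectors sum to zero, so the resulting flow delivers $\bm\Theta^*$. It satisfies $\|\bxi_e\|\le JR$ and $\sum_e\|\bxi_e\|\le|S|Rd_S$. Substituting these bounds and $\vol(S)\le|S|J$ into \eqref{eps} proves \eqref{diam}.

\subsection{Part $b$ of Theorem \ref{t1}}
The point $\bt_i^*$ minimizes $f_i+\ip{\bl^*}{\cdot}$ over $C_i$. Hence
\[
f_i(\hat\bt_i)-f_i(\bt_i^*)\ge\ip{\bl^*}{\bt_i^*-\hat\bt_i}+\frac{u_f}2\|\hat\bt_i-\bt_i^*\|^2.
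\]
Also $\Lambda\|\hat\bt_i-\bh_i\|\ge\ip{\bl^*}{\hat\bt_i-\bh_i}$. Summing and using $\sum_{i\in S}(\bt_i^*-\bs_i)=\bm0$, we obtain
$\Err(S)\ge\frac{u_f}2\sum_{i\in S}\|\hat\bt_i-\bt_i^*\|^2-A$. With \eqref{master},
\begin{equation}\label{outlay}
\frac{u_f}2\sum_{i\in S}\|\hat\bt_i-\bt_i^*\|^2+\frac{6\Lambda^2}{K}\sum_{i\in S}\overline W_i\le\varepsilon+A.
\end{equation}
By \eqref{holding} and Lemma \ref{l2}, $\|\hat\bt_i-\bh_i\|\le32\Lambda\overline W_i/K$. Since $32/6<6$, part $b)$ follows.

\subsection{Part $c$ of Theorem \ref{t1}}
Suppose that the link has doubled $n$ times, so $w_{ij}=w_{ji}=2^n\sigma/\Lambda$. By \eqref{outlay}, $2^{n+1}\le K(\varepsilon+A)/(6\Lambda\sigma)$. The resets divide the run into at most $n+1$ intervals. By \eqref{link}, the sum of $\bl_i^k-\bl_j^k$ over each interval is twice the last value of $\by_{ij}$ before any reset. Its norm is at most $40\Lambda$ by Lemma \ref{l1}. Adding the intervals proves $c)$.

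\subsection{Supporting Lemmas}
The lemmas hold in both modes. Their proofs also allow the cost and the share to change between iterations, as long as Assumption \ref{a1} holds at each iteration.

\begin{lemma}\label{l1}
Every honest agent has $\|\bl_i^k\|\le12\Lambda$. After each update \eqref{link}, $\|\bp_{ij}\|\le12\Lambda$ and $\|\by_{ij}\|\le20\Lambda$. A link between honest agents stays open until one of them halts, and its two weights are always equal.
\end{lemma}

\noindent\textbf{Proof.} At the start of an iteration, each open link satisfies $\|\bp_{ij}\|^2+\|\by_{ij}\|^2<64\Lambda^2$. If there is such a link, then $\|\bm a_i\|^2\le128\Lambda^2$. Put $\bm b=\bl_i^k-\bm a_i=(\bt_i^k-\bs_i)/W_i$. Taking $\bvt=\bs_i$ in \eqref{opt} and using the Lipschitz bound gives $\ip{\bl_i^k}{\bm b}\le\Lambda\|\bm b\|$. Therefore
\[
\|\bm a_i\|^2\ge\|\bl_i^k\|^2-2\Lambda\|\bm b\|+\|\bm b\|^2\ge\|\bl_i^k\|^2-\Lambda^2.
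\]
Thus $\|\bl_i^k\|^2\le129\Lambda^2<(12\Lambda)^2$. Accepted messages also have norm at most $12\Lambda$, so \eqref{link} gives the bounds on $\bp_{ij}$ and $\by_{ij}$.

For honest neighbors that have not halted, induction gives $w_{ij}=w_{ji}$, $\bp_{ij}=\bp_{ji}$ and $\by_{ij}=-\by_{ji}$. Indeed, their messages are accepted, their requests and bills are opposite, and they double together. If one halts, the other receives no message and closes the link without doubling. \hfill$\square$

\begin{lemma}\label{l2}
Let $i$ be honest and let $j$ be any neighbor. Then $\|\bnu_{ij}^k\|\le32\Lambda w$, where $w$ is the weight at the start of iteration $k$. Moreover,
\begin{equation}\label{solvent}
\sum_{k=1}^K\big(\mu_{ij}^k-\ip{\bl_i^k}{\bz_{ij}^k}\big)+\Lambda\|\bnu_{ij}^K\|\le24\Lambda\sigma-12\Lambda^2w_{ij}.
\end{equation}
\end{lemma}

\noindent\textbf{Proof.} Drop the indices, and consider an iteration in which the link is open during \eqref{primal}. Let $(\bp,\by)$ be its old state. If the transfer succeeds, let $(\bp^+,\by^+)$ be the state after \eqref{link}, before any reset. If the message is rejected or the transfer fails, define for the analysis
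\[
\bp^+=\bl+\by,\qquad\by^+=\bm0.
\]
In the latter case $\|\bp^+\|\le20\Lambda$. Write $\Delta\bp=\bp^+-\bp$ and $\Delta\by=\by^+-\by$. In both cases,
\begin{equation}\label{three}
\bl=\bp^++\Delta\by,\quad\bx=w\by^+,\quad\bz=w(\by^++\Delta\bp).
\end{equation}
Let $u=(\|\bp\|^2+\|\by\|^2)^{1/2}$, and define $u^+$ likewise. Expanding \eqref{three} gives
\begin{equation}\label{energy}
\ip{\bl}{\bz}-\ip{\bp^+}{\bx}=\frac w2\big[(u^+)^2-u^2+\|\Delta\bp+\Delta\by\|^2\big].
\end{equation}
Unless $j$ underpays, $\mu\le\ip{\bp^+}{\bx}$. If it underpays, the link closes and
\begin{equation}\label{default}
\mu\le0\le\ip{\bp^+}{\bx}+\frac w2(u^+)^2.
\end{equation}
After closure, $\bx=\bz=\bm0$ and $\mu\le0$, so later iterations can be ignored.

A \emph{phase} consists of the iterations with one value of $w$. It starts at the zero state. If it ends at $(\bp,\by)$, then \eqref{three} gives $\sum(\bx-\bz)=-w\bp$ over the phase. Define its charge as
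\[
\sum\big(\mu-\ip{\bl}{\bz}\big)+\Lambda w\|\bp\|.
\]
The left side of \eqref{solvent} is at most the sum of the charges.

Without underpayment, \eqref{energy} bounds the charge by $w(\Lambda u-u^2/2)$, with $u$ evaluated at the end of the phase. If the phase ends by doubling, then $u\ge8\Lambda$, and the charge is at most $-24\Lambda^2w$. The last phase, which may be empty, has weight $w_{ij}$. Its charge is at most $\Lambda^2w_{ij}/2$ without underpayment. With underpayment, \eqref{energy} and \eqref{default} bound it by $\Lambda w_{ij}\|\bp\|\le12\Lambda^2w_{ij}$.

The weights of the earlier phases sum to $w_{ij}-\sigma/\Lambda$. The total charge is thus at most $-24\Lambda^2(w_{ij}-\sigma/\Lambda)+12\Lambda^2w_{ij}$, which proves \eqref{solvent}.

Finally, if the current weight is $w$, the earlier phases contribute at most $12\Lambda w$ to $\|\bnu_{ij}^k\|$. The current phase contributes at most $20\Lambda w$. \hfill$\square$

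\begin{lemma}\label{l3}
Suppose that no member of $S\subseteq\cH$ halts in iterations $1,\dots,T$. Let $\bxi^k$ be flows on $S$, with $\bxi^k=\bm0$ for $k>T$. Put $\bvt_i^k=\bs_i+\sum_j\bxi_{ij}^k$, $Z_e=\max_k\|\bxi_e^k\|$ and $P_e=\sum_{k<T}\|\bxi_e^{k+1}-\bxi_e^k\|$. Then
\begin{multline}\label{coalition}
\sum_{i\in S}\Big[\sum_{k=1}^K\ip{\bl_i^k}{\bvt_i^k-\bt_i^k}+Km_i+\Lambda\|\bnu_i^K\|+6\Lambda^2\overline W_i\Big]\\
\le\Lambda\Big[24\sigma\vol(S)+\sum_e\big(\psi(Z_e)+16P_e\big)\Big].
\end{multline}
\end{lemma}

\noindent\textbf{Proof.} By \eqref{balance}, $\bvt_i^k-\bt_i^k=\sum_j(\bxi_{ij}^k-\bz_{ij}^k)$. Sum \eqref{solvent} over all $i\in S$ and $j\in\cN_i$. After accounting for $6\Lambda^2\overline W_i$, each such pair leaves a term $-6\Lambda^2w_{ij}$. Drop it when $j\notin S$. The left side of \eqref{coalition} is then at most
\[
24\Lambda\sigma\vol(S)+\sum_{e=\{i,j\}}\Big[\sum_{k\le T}\ip{\bl_i^k-\bl_j^k}{\bxi_{ij}^k}-12\Lambda^2w_{ij}\Big].
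\]
Fix an edge inside $S$, with $n$ doublings in all. Consider a phase, truncated at $T$, that occupies iterations $k_1,\dots,k_2$. Write $\by^k$ for $\by_{ij}$ just after \eqref{link}. Summation by parts gives
\begin{multline*}
\sum_{k=k_1}^{k_2}\ip{\bl_i^k-\bl_j^k}{\bxi_{ij}^k}\\
=2\ip{\by^{k_2}}{\bxi_{ij}^{k_2}}-2\sum_{k=k_1}^{k_2-1}\ip{\by^k}{\bxi_{ij}^{k+1}-\bxi_{ij}^k}.
\end{multline*}
Here $\|\by^{k_2}\|\le20\Lambda$, and $\|\by^k\|<8\Lambda$ for $k<k_2$. The bracket for this edge is therefore at most $\Lambda(g(n)+16P_e)$, where
\[
g(n)=40Z_e(n+1)-12\sigma2^n.
\]
Since $g(n+1)-g(n)=40Z_e-12\sigma2^n$, the maximum is attained at the least integer $N\ge0$ with $12\sigma2^N\ge40Z_e$. For this integer, $g(N)\le40Z_eN$ and $2^N\le1+7Z_e/\sigma$. Hence $g(n)\le\psi(Z_e)$. \hfill$\square$

\section{Proof of Theorem \ref{t2}}\label{ap-safe}
\subsection{Part $a$ of Theorem \ref{t2}}
Suppose that agent $i$ passes the halting test at iteration $k$. Then $k<K$, and Lemma \ref{l2} gives $\|\bnu_i^k\|\le(K-k)r$. By \eqref{holding}, $\bh_i^k$ is a convex combination of $\bt_i^1,\dots,\bt_i^k$ and $\bs_i+\bnu_i^k/(K-k)$. All these points lie in $C_i$. Once the agent halts, its holding no longer changes.

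\subsection{Part $b$ of Theorem \ref{t2}}
Both $\bh_i$ and $\frac1K\sum_k\bt_i^k$ lie in $C_i$, so the Lipschitz bound shows that \eqref{jensen} still holds. Let $T+1\le K$ be the first iteration at which a member $i_0$ of $S$ halts. Use the comparator $\bt_i^*$ and the flow $\bxi$ for $k\le T$, and the comparator $\bs_i$ afterwards. Then \eqref{opt} and Lemma \ref{l3} give
\[
K\Err(S)+6\Lambda^2\sum_{i\in S}\overline W_i\le K\varepsilon+(K-T)V.
\]
Weights never decrease, so the halting test implies $K-T-1\le32\Lambda\overline W_{i_0}/r$. Since $0\le V\le\Lambda r/6$, we obtain $(K-T)V\le V+6\Lambda^2\overline W_{i_0}$. This proves $b)$.

\section{Proof of Theorem \ref{t3}}\label{ap-online}
The cost \eqref{surrogate} is $\Lambda$-Lipschitz on $C_i$. Hence Lemma \ref{l3} applies, with $m_i$ in place of $Km_i$. Put $\bt_i^{*0}=\bs_i^0$ and $\bvt_i^k=\bt_i^{*,k-1}$. Deliver $\bvt^k$ from the shares $\bs^{k-1}$ along a fixed spanning tree of $\cH$. The flow on a tree edge is the sum of $\bvt_i^k-\bs_i^{k-1}$ over one side. Thus $Z_e\le JR$ and $P_e\le P+2JR$, and the right side of \eqref{coalition} is $O(\Lambda P)=O(\sqrt{KP})$.

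The rest follows the analysis of online gradient descent \cite{Zink}. Since \eqref{surrogate} is $1/\alpha$-strongly convex, the left side of \eqref{opt} can be increased by $\|\bvt_i^k-\bt_i^k\|^2/(2\alpha)$. Young's inequality then gives
\begin{multline*}
\ip{\bm g_i^{k-1}}{\bt_i^{k-1}-\bvt_i^k}\le\frac{\alpha G^2}{2}+\ip{\bl_i^k}{\bvt_i^k-\bt_i^k}\\
+\frac{\|\bvt_i^k-\bt_i^{k-1}\|^2-\|\bvt_i^k-\bt_i^k\|^2}{2\alpha}.
\end{multline*}
Sum over $k=1,\dots,K$. The left side is at least the regret of periods $1,\dots,K-1$, and period $K$ adds at most $GR$. As $\bvt_i^1=\bt_i^0$, the last fractions sum to at most $(R/\alpha)\sum_{k<K}\|\bvt_i^{k+1}-\bvt_i^k\|$. Moreover $\bm v_i=\bnu_i^K+\bs_i^K-\bs_i^0$. Summing over $\cH$ and applying Lemma \ref{l3} bounds the expression in the theorem by
\[
O(\alpha K+P/\alpha+\Lambda P)=O(\sqrt{KP}).
\]
The last assertion follows because the cost differences sum to at least $-JGRK$, while $\Lambda\ge R\sqrt{K/P}$.

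\section{Proof of Proposition \ref{floor}}\label{ap-floor}
Let $J=2n$. Give $n$ \emph{high} agents the cost $-2\theta$, and $n$ \emph{low} agents the cost $-\theta$. The attackers simply follow the protocol with these costs, so the run does not depend on $\cB$. If all $B$ attackers have the same type, then $F^*(\cH)=-(n-B)$. It suffices to choose such a set at random so that $\mathbb E\sum_{i\in\cH}\Phi_i\ge-(n-2B)$ for every fixed run.

\emph{No payments.} Choose $\cB$ uniformly among the $B$-subsets of high agents, and put $q=1-B/n\ge1/2$. A low agent has $\Phi_i+h_i\ge0$. A high agent has $q\Phi_i+h_i\ge-(2q-1)$. Since $\sum_{i\in\cJ}h_i=0$, the expected sum over $\cH$ is at least $-n(2q-1)=-(n-2B)$.

\emph{No transfers.} Choose a type uniformly, and then a uniform $B$-subset of that type. All agents are equally likely to be honest, so $\mathbb E\sum_{i\in\cH}m_i=0$. Let $a$ and $b$ be the mean outputs of the high and low agents. The expected honest cost is $-(n-B/2)(2a+b)$. The event that the attackers are low contributes at least $\frac32(na+(n-B)b)$ to the expected pooled charge. These two quantities sum to
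\[
-(n/2-B)(a-b)\ge-(n-2B).
\]

\section{Proof of Theorem \ref{t4}}\label{ap-ring}
We combine the unrolling argument of Fischer, Lynch and Merritt \cite{FLM} with the classical glove-market observation that the side in excess supply earns little in the core.

Call an agent with cost $\frac12(\theta+2)^2$ a seller, and one with cost $\frac12(\theta-2)^2$ a buyer. Its \emph{gain} is $f_i(0)-\Phi_i$. Maximizing over $\hat\theta_i\in[-1,1]$ gives
\begin{equation}\label{gain}
f_i(0)-\Phi_i+m_i+h_i\le
\begin{cases}1/2&\text{for a seller},\\5/2&\text{for a buyer}.\end{cases}
\end{equation}
A group of $b$ sellers and $b$ buyers has oracle gain $3b$, attained by giving $-1$ to each seller and $1$ to each buyer.

Divide the integers into consecutive blocks of length $b$, indexed by the integers. Even blocks contain sellers and odd blocks contain buyers. Position $t$ runs the program of ring agent $t\bmod J$, with positions $t\pm1$ as its neighbors. Choose an even $n$ with
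\[
3K/b+1\le n<3K/b+3.
\]
Let $L_0$ be the finite line of blocks $-n,\dots,n$, and let $L_1$ consist of blocks $-n+1,\dots,n+1$. Beyond the ends of each line, nobody sends, transfers or pays anything.

Two adjacent blocks contain all ring labels but one. That remaining agent can simulate the rest of the line on both sides. Hence the run of these two blocks is distributed as an actual ring execution with one attacker. Let $\eta$ be the largest expected error among these finitely many executions. Every pair of adjacent blocks in either line has expected gain at least $3b-\eta$.

On each line, holdings sum to zero and net payments sum to a nonnegative number. By \eqref{gain}, the total gain on $L_0$ is at most $3bn+b/2$. Removing block $0$ leaves $n$ disjoint pairs of adjacent blocks. So block $0$ has expected gain at most $b/2+n\eta$ on $L_0$. Replacing $h_i$ by $-h_i$ in \eqref{gain} exchanges its two bounds. The same argument therefore bounds the expected gain of block $1$ on $L_1$ by $b/2+n\eta$.

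Information travels at most one link per step, and there are $3K\le(n-1)b$ steps. The two lines agree within that distance of block $1$. Its expected gain is thus the same on both. Considering blocks $0$ and $1$ on $L_0$, we obtain $3b-\eta\le b+2n\eta$. Hence
\[
\eta\ge\frac{2b}{2n+1}\ge\frac{2b^2}{6K+7b}\ge\frac{b^2}{3K+2J}.
\]

\section{Proof of Theorem \ref{t5}}\label{ap-path}
Whatever the outputs are, $\Phi_0\ge h_0+m_0$ and $\Phi_{d+1}\ge-h_{d+1}+m_{d+1}$. Each intermediary has $\Phi_i\ge3|h_i|+m_i$.

Below, all symbols denote expected values in the attack-free run after iteration $k$. Let $Q_i$ be the cumulative transfer from $i$ to $i+1$, so $h_i=Q_{i-1}-Q_i$ for $1\le i\le d$. Define
\begin{gather*}
\overline Q=\frac1{2d}\sum_{i=1}^d(Q_{i-1}+Q_i),\\
I=\sum_{i=1}^d|h_i|,\qquad M=\sum_{i=1}^d(\delta-m_i).
\end{gather*}
For every $i$, telescoping gives $Q_0+Q_d-2Q_i\le I$. Thus $Q_0+Q_d\le2\overline Q+I$.

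The other agents could follow the protocol through iteration $k$ and then abandon a given honest agent. Its holding would stay fixed, and its net payment could only increase. The hypothesis and Jensen's inequality give
\[
m_0\le Q_0+\delta,\quad m_{d+1}\le Q_d+\delta,\quad3I\le M.
\]
Payments sum to zero, so
\[
M\le Q_0+Q_d+(d+2)\delta\le2\overline Q+M/3+3d\delta.
\]
It follows that $M\le3\overline Q+9d\delta/2$.

Let $x_i$ be the expected transfer from $i$ to $i+1$ at iteration $k+1$. The neighbors of intermediary $i$ could complete just one of its two simultaneous transfers, pay nothing, and then abandon it. The two choices give
\[
3(h_i+x_{i-1})\le\delta-m_i,\qquad3(x_i-h_i)\le\delta-m_i.
\]
Summing shows that $\overline Q$ increases by at most $M/(3d)$. Hence the next value of $\overline Q+3d\delta/2$ is at most $1+1/d$ times its current value. Since $\overline Q$ starts at zero, $\overline Q\le\frac32d\delta e^{K/d}$ at the end. Finally,
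\[
-\mathbb E\sum_{i\in\cJ}\Phi_i\le Q_0+Q_d-3I\le2\overline Q\le3d\delta e^{K/d}.
\]
Since $F^*(\cJ)=-2$, the theorem follows.

\end{document}
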